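# Covert–Overt Screening: The Sharp Trade-off Between Time and Random Bits in Best Arm Identification with Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhong, Cheung and Tan showed that randomized pulls protect fixed-budget best arm identification (BAI) from adversarial corruptions. We ask how many random bits this protection takes. For small gaps and small error probability $\delta$, we determine the answer for every gap profile, including the leading constant. Against a corruption budget $C$, ruling out an item with gap $\Delta$ costs either $C/\Delta$ time steps or about $\frac{\ln(1/\delta)}{2\Delta^2}\log_2\frac{C\Delta}{\ln(1/\delta)}$ random bits. It is optimal to pay for the smallest gaps with time and for the others with bits. Our algorithm, Covert–Overt Screening, attains the whole trade-off within a factor $1\pm\eta$ without knowing the gaps, and an attack that applies to every algorithm gives the matching lower bound. In particular, deterministic algorithms tolerate a corruption per step of $(1\pm\eta)/\sum_i\Delta_i^{-1}$. We also find the optimal order of randomness for guarantees that are agnostic to $C$, and show that the guarantee of PSS(2) requires $\Omega(T\log L)$ bits.

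## 1 Introduction

Suppose that a regulator has $T$ inspections with which to find the best of $L$ suppliers, and that someone has a limited budget for tampering with the goods. The regulator can inspect a supplier on a predictable schedule, so often that the tampering budget runs out. It can also make a few surprise visits, so that most of the tampering is wasted. The first option uses time. The second uses secret randomness, and every visit reveals part of the secret. How much of each resource is needed, and which suppliers should receive the surprise visits?

We study this question in the model of Zhong et al. (2021). Their algorithm, Probabilistic Sequential Shrinking (PSS), draws a fresh random item at every step. Its version PSS(2) tolerates about $L$ times the corruption per step (CPS) that defeats the deterministic Sequential Halving (SH) of Karnin et al. (2013). This compares two particular algorithms, which use about $T\log L$ random bits and none at all. It leaves open what the best deterministic algorithm achieves and what is possible between these extremes.

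**Main Contributions.** Let $\Delta_2\le\dots\le\Delta_L$ be the gaps, and let $j$ be the largest index with $\sum_{i=2}^jC/\Delta_i\le T$. We show that the number of random bits needed for error probability $\delta$ is
$$\sum_{i>j}\frac{\ln(1/\delta)}{2\Delta_i^2}\log_2\Big(e+\frac{2C\Delta_i}{\ln(1/\delta)}\Big),$$
up to factors $1\pm\eta$ in this quantity and in $T$ (Theorems 4.1 and 4.3). The result holds for small gaps and small $\delta$, whenever $T$ exceeds by a large constant factor the horizon that is needed even with unlimited randomness. One algorithm attains it on all instances. It is given $C$ and $\delta$, but no information on the gaps. For guarantees of the PSS type, which hold for all $C$ at once, we determine the number of bits up to a constant factor (Theorems 4.2 and 4.4).

**Novelty.** (i) A pathwise inequality divides one random seed among all the items. It shows that the items cannot share randomness, and turns the lower bound into a knapsack problem. (ii) A pilot stage, which spends bits first and time afterwards, learns all but a bounded number of the means with a small fraction of both budgets. Ignorance of the gaps therefore costs nothing to first order.

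**Literature review.** The corruption model comes from Lykouris et al. (2018). They and Gupta et al. (2019) used random sampling to dilute corruptions in regret minimization, and Zhong et al. (2021) brought this idea to BAI. Altschuler et al. (2019) and Mukherjee et al. (2021) study BAI under random contamination. Abbasi-Yadkori et al. (2018) study it with arbitrary rewards. For regret in corrupted linear bandits, Liu et al. (2024) separate deterministic from randomized algorithms. None of these works puts a budget on randomness, and we know of no earlier trade-off between time and randomness for BAI.

Such budgets are classical in repeated games with known payoffs (Neyman and Okada, 2000; Budinich and Fortnow, 2011; Hubáček et al., 2015). From this literature we take the idea of predicting an opponent by tracking its possible seeds. Our predictor is a biased halving rule, of the kind used to trade false positives against false negatives by Helmbold et al. (2000). The randomized flipping of rewards is from Zhong et al. (2021), and the change of measure is of the type used by Audibert et al. (2010).

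On the algorithmic side, the pilot adapts successive elimination (Even-Dar et al., 2006). Obtaining the constant $1/2$ by screening many items and then comparing a few survivors follows Hassidim et al. (2020), who treat uncorrupted rewards.

## 2 Problem Setup

There are $L\ge2$ items. Item $i\in[L]$ has a reward distribution on $[0,1]$ with mean $w(i)$. At each step $t\in[T]$:

1. A reward vector $(W_t(i))_{i\in[L]}$ with these marginals is drawn independently of the past.
2. The adversary sees it and chooses $c_t(i)$ with $W_t(i)+c_t(i)\in[0,1]$ for all $i$.
3. The agent pulls $i_t$ and observes $W_t(i_t)+c_t(i_t)$.

The adversary must always respect $\sum_t\max_i|c_t(i)|\le C$, where $C>0$. It knows the instance, the algorithm, and all earlier rewards and pulls, and it may randomize. After at most $T$ steps the agent outputs an item $i_{\rm out}$.

An *$R$-bit algorithm* is a deterministic function of its observations and of a uniform seed in $\{0,1\}^R$. The seed is hidden from the adversary. This limit on the seed is our only addition to the model.

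In the analysis we label the items so that $w(1)>w(2)\ge\dots\ge w(L)$, and write $\Delta_i=w(1)-w(i)$. Given a profile $\Delta_2\le\dots\le\Delta_L$, consider all instances, in any labelling, whose sorted gaps are coordinatewise at least this profile. Let $R^*$ be the least $R$ for which some $R$-bit algorithm errs with probability at most $\delta$ on all of them, against every adversary with budget $C$.

Put $\lambda=\ln(1/\delta)$, and for $r>0$ define
$$m(r)=\frac{\lambda}{2r^2},\qquad k(r)=\frac Cr,\qquad x(r)=\frac{k(r)}{m(r)},\qquad b(r)=m(r)\log_2\big(e+x(r)\big).$$
Here $m(r)$ is the number of clean samples that detect a shift of $r$, and $k(r)$ is the number of steps for which the adversary can sustain that shift. When $x$ is large, $b\approx\log_2\binom km$. We write $m_i=m(\Delta_i)$, and similarly $k_i,x_i,b_i$. Finally, let
$$T_0=k_2+\sum_{i=2}^Lm_i,\qquad J(t)=\max\Big\{j\in[L]:\sum_{i=2}^jk_i\le t\Big\},\qquad B(t)=\sum_{i>J(t)}b_i .$$

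## 3 Algorithm

The algorithm measures items in batches. A measurement of item $i$ returns the average $\hat w(i)$ of $n_i$ observed rewards. It is of one of two kinds.

An **overt** measurement pulls the item $n_i$ times in a row.

A **covert** measurement has a size $n_i\ge4\ln(2L)$ and a window length $h_i\ge8n_i$. The covert items of a batch are sorted by decreasing $h_i$ and cut greedily into groups with $\sum n_i/h_i\le1/4$. The groups run one after another, each for as many steps as its largest $h_i$.

Within a group, consider the following *ideal process*. Each step independently receives label $i$ with probability $q_i=2n_i/h_i$, and no label with the remaining probability. Item $i$ is sampled at the first $n_i$ steps labelled $i$ among the first $h_i$ steps. At all unused steps a fixed item is pulled and its reward is ignored.

Call the resulting schedule of sampling times *complete* if every item gets its $n_i$ samples. The agent uses fresh bits to draw a complete schedule, from a distribution that is pointwise at most four times the ideal one. Appendix C.1 constructs this distribution.

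Given $\eta\in(0,1/2]$, set
$$\varepsilon=\eta/20,\qquad a=2000,\qquad\gamma=\lceil400/\varepsilon^3\rceil^{-2},\qquad s=18/\gamma,\qquad\tau(r)=k(r)+e\,m(r).$$

---

**Algorithm 1: Covert–Overt Screening, COS($\eta$)**

**Input:** $T,R,C,\delta$. If $L\le9s$, set $F=[L]$ and go to Stage 3.

**Stage 1 (pilot).** Set $A_1=[L]$, $\rho_0=-\infty$ and $v\equiv0$. For $\ell=1,2,\dots$, with $r_\ell=2^{-\ell}$:

1. If $\sqrt\gamma\sum_{\ell'\le\ell}|A_{\ell'}|\,b(r_{\ell'})\le\varepsilon R$, the phase is covert, with $n=\lceil\gamma m(r_\ell)\rceil$ and $h=8n+\lceil2ak(r_\ell)\rceil$. Otherwise it is overt, with $n=\lceil\gamma\tau(r_\ell)\rceil$.
2. End the stage if $|A_\ell|\le s$, or if this phase would take the stage beyond $\varepsilon T$ steps.
3. Measure every $i\in A_\ell$ and overwrite $v(i)$ with the result.
4. Let $\rho_\ell=\max\{\rho_{\ell-1},\,v_{(s+1)}-r_\ell\}$, where $v_{(s+1)}$ is the $(s+1)$-th largest result of this phase.
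5. Set $A_{\ell+1}=\{i\in A_\ell:v(i)\ge\rho_\ell-2r_\ell/\varepsilon\}$.

**Stage 2 (screening).** Let $F$ hold the $4s$ items with the largest $v(i)$. Let $V$ list the others by decreasing $v(i)$. For $y\in(\max_Vv,1]$, put $d_i=(1-3\varepsilon)(y-v(i))$. A *plan* for $y$ measures

- an initial segment of $V$ overtly, with $n_i=\lceil(1+2\varepsilon)k(d_i)+2m(d_i)/\varepsilon^2\rceil$;
- the rest covertly, with $n_i=\lceil(1+4\varepsilon)m(d_i)\rceil$ and $h_i=8n_i+\lceil2ak(d_i)/\varepsilon\rceil$.

Call $y$ *affordable* if some plan for it uses at most $(1-2\varepsilon)T$ steps and $(1-\varepsilon)R$ bits, counting the covert part by the bounds of Lemma 5.1. Run such a plan for the smallest affordable $y$. If there is none, output any item. Add to $F$ the $5s$ items of $V$ with the largest index $\hat w(i)+d_i$.

**Stage 3 (final).** Measure every item of $F$ overtly with $n=\lfloor\varepsilon T/(9s)\rfloor$. Output an item with the largest result.

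---

The value $y$ stands in for the unknown $w(1)$. Stage 2 tries to certify that almost all items lie below $y$, and it picks the lowest $y$ that the two budgets allow.

## 4 Main Results

### 4.1 Upper Bounds

**Theorem 4.1.** *For every $\eta\in(0,1/2]$ there is $K=K(\eta)$ such that the following holds. If $T\ge KT_0$, $\lambda\ge K\ln(L\ln(eT))$ and*
$$R\ge(1+\eta)\,B\big((1-\eta)T\big),$$
*then COS($\eta$) satisfies $\mathbb P[i_{\rm out}\ne1]\le\delta$ against every adversary with budget $C$.*

Both $T_0$ and $B$ can only decrease when the gaps grow. Hence $R^*\le\lceil(1+\eta)B((1-\eta)T)\rceil$.

**The hypotheses.** The two terms of $T_0$ are the obstacles that remain with unlimited randomness. A CPS of order $\Delta_2$ makes BAI impossible (Zhong et al., 2021), and $\sum_im_i$ is the classical order of the sample complexity. The condition on $\lambda$ is mild in the fixed-budget setting, where one aims for $\delta=e^{-\Theta(T)}$.

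**An algorithm that does not know $C$.** Let $M=\lceil\log_2L\rceil$, $N=\lfloor T/M\rfloor$ and $H_2=\max_{i\ge2}i/\Delta_i^2$. Fix an integer $n$ with $8L\ln(2L)\le n\le N/8$. *Sparse PSS* starts with all items active. In phase $\ell\in[M]$ it measures the active set $A$ covertly, with $n_i=\lfloor n/|A|\rfloor$ and $h_i=N$. It then keeps the $\lceil L/2^\ell\rceil$ items with the largest results.

**Theorem 4.2.** *Sparse PSS uses at most $Mn\log_2(4eNL/n)$ bits. For every instance and every $C$,*
$$\mathbb P\big[\Delta_{i_{\rm out}}>4aC/N\big]\le16ML\exp\big(-n/(32H_2)\big).$$

**Table 4.1.** Guarantees for exact identification. The first three rows are from Zhong et al. (2021). The last row holds for any $j\ge2$, under the hypotheses on $T$ and $\lambda$ in Theorem 4.1.

| Algorithm | Given $C,\delta$ | CPS tolerated | Random bits |
|---|---|---|---|
| SH | no | $\Omega(\Delta_2/(L\log L))$ | $0$ |
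| Uniform pulls | no | $\Omega(\Delta_2/L)$ | $0$ |
| PSS(2) | no | $\Omega(\Delta_2/\log L)$ | $\Theta(T\log L)$ |
| Sparse PSS | no | $\Omega(\Delta_2/\log L)$ | $O(Mn\log(NL/n))$ |
| COS($\eta$) | yes | $(1-\eta)/\sum_{i=2}^j\Delta_i^{-1}$ | $(1+\eta)\sum_{i>j}b_i$ |

### 4.2 Lower Bounds

**Corruption strategy against general algorithms.** The adversary keeps the list of seeds that agree with the play so far. Whenever a large enough fraction of them would pull the best item, it makes that item look suboptimal. To defeat this attack, the agent must outlast it, provoke many false alarms, or make many pulls that were not foreseen. The first costs time, and the other two shorten the list of seeds.

**Theorem 4.3.** *For every $\eta\in(0,1/2]$ there is $K=K(\eta)$ such that, if $T\ge KT_0$, $\lambda\ge K\ln L$ and $\Delta_L\le1/K$, then*
$$R^*\ge(1-\eta)\,B\big((1+\eta)T\big).$$
*This holds even for Bernoulli rewards and adversaries that corrupt only the best item.*

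The bound applies to algorithms that are told the gap profile. COS matches it without that information.

**Deterministic algorithms.** Under the hypotheses of both theorems,
$$\frac CT\le\frac{1-\eta}{\sum_{i\ge2}\Delta_i^{-1}}\ \Longrightarrow\ R^*=0,\qquad\qquad\frac CT>\frac{1+\eta}{\sum_{i\ge2}\Delta_i^{-1}}\ \Longrightarrow\ R^*>0 .$$
So the need for randomization depends on the instance. For equally spaced means, a deterministic algorithm tolerates a CPS of order $\Delta_2/\log L$, the same order as is guaranteed for PSS(2).

**Equal gaps.** Let all gaps equal $\Delta$. Consider any sequence of parameters with $L\to\infty$, $\Delta\to0$, $T/T_0\to\infty$, $\lambda/\ln(L\ln(eT))\to\infty$ and $\Delta T/(LC)\to\alpha$. If $\alpha>1$, then eventually $R^*=0$. If $\alpha<1$, then $x(\Delta)\to\infty$, and the two theorems give
$$R^*=(1-\alpha+o(1))\,\frac{L\ln(1/\delta)}{2\Delta^2}\,\log_2\frac{C\Delta}{\ln(1/\delta)} .$$
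Past the threshold, the number of random bits thus exceeds the entire uncorrupted sample complexity by an unbounded factor.

**Randomness required by agnostic guarantees.**

**Theorem 4.4.** *For every $\kappa\ge1$ there are $c>0$ and $L_0$ such that the following holds for $L\ge L_0$ and $n_0(\kappa,L)\le n\le N$. Suppose an $R$-bit algorithm satisfies*
$$\mathbb P[\Delta_{i_{\rm out}}>\kappa C/N]\le L^\kappa\exp\big(-n/(\kappa H_2)\big)$$
*for every instance and every $C$. Then $R\ge cMn\log_2(NL/n)$.*

Thus Theorem 4.2 is tight up to a constant factor. The guarantee of PSS(2) has this form with $n=N$ and $\kappa=384$, so every algorithm with that guarantee needs $\Omega(T\log L)$ bits. When $L$ is a power of two, PSS(2) itself uses at most $T\log_2L$ bits.

## 5 Proof Sketch of Theorem 4.1

This section states the steps, and Appendix C proves them. The constant $K$ is chosen last, large in terms of $\varepsilon$. The notation $O_\varepsilon$ hides factors that depend only on $\varepsilon$.

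**Feasibility.** Covert measurements share their windows, so they take little time.

**Lemma 5.1.** *The covert part of a batch needs at most $\sum_in_i\log_2(2eh_i/n_i)$ bits and $\max_ih_i+8\sum_in_i$ steps. Under the hypotheses of Theorem 4.1, COS($\eta$) is well defined and uses at most $T$ steps and $R$ bits.*

**Concentration.** For a covert measurement let $\beta_i=aC/h_i$. For an overt one let $\beta_i=C_i/n_i$, where $C_i$ is the corruption spent during its $n_i$ steps.

**Lemma 5.2.** *Condition on the history before a batch. For every set $Q$ of items in the batch and all $z_i\ge0$,*
$$\mathbb P\big[\,|\hat w(i)-w(i)|\ge z_i+\beta_i\text{ for all }i\in Q\,\big]\le\prod_{i\in Q}8e^{-2n_iz_i^2}.$$

**Technique.** Our measurements are too short for all of them to be precise with probability $1-\delta$. The product form of Lemma 5.2 instead bounds the number of imprecise ones. Give a measurement the tolerance $z=r_\ell/2$ in phase $\ell$ of Stage 1, and $z=\varepsilon d_i/2$ in Stage 2. Call it *faulty* if its error exceeds $2z$. Let $\mathcal E$ be the event that at most $s$ measurements in these two stages are faulty.

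**Lemma 5.3.** $\mathbb P[\mathcal E]\ge1-\delta^2$.

**Accuracy of the pilot.** Call item $i$ *accurate* if $i\ne1$ and $|v(i)-w(i)|\le\varepsilon\Delta_i$ at the end of Stage 1.

**Lemma 5.4.** *On $\mathcal E$, all but at most $4s$ items are accurate.*

The proof is an exchange argument. A bit saves more time in an early phase than in a late one, so spending the bits first competes with the best assignment for the true gaps.

**Survival of the optimal item.**

**Lemma 5.5.** *On $\mathcal E$, the value $y=w(1)$ is affordable.*

**Bounds.** By Lemma 5.5, the chosen $y$ is at most $w(1)$. All but $5s$ items of $V$ then have an index below $w(1)$. Item 1 has an index above $w(1)$ unless its error reaches the full radius $d_1$. Only this one item needs a $\delta$-level guarantee, which is what gives the sharp constants. Stage 3 is cheap because $|F|\le9s$.

## 6 Conclusion

**Summary and Future Work.** In corrupted BAI, time and secret randomness can replace each other item by item, at a rate set by the item's gap. One algorithm achieves this trade-off to first order on all instances.

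Our constants $K(\eta)$ are large, and we make no claim about practical performance. Three questions remain: the sharp constant when $C$ is unknown, the sharp constant when the CPS is a fixed fraction of $\Delta_2$, and the trade-off against computationally bounded adversaries, to which our attack need not apply.

## A Notations

We use the following facts about the cost functions. They are immediate from the definitions.

**(A1)** For $f\in\{m,k,\tau,b\}$, the function $rf(r)$ is nonincreasing and $r^2f(r)$ is nondecreasing. Hence $f$ is decreasing, $f(r/2)\ge2f(r)$, and $f(\theta r)\le\theta^{-2}f(r)$ for $\theta\in(0,1]$.

**(A2)** The ratio $\tau/b=(e+x)/\log_2(e+x)$ increases with $r$. The ratio $b/k=\log_2(e+x)/x$ decreases with $r$.

## B Useful Theorems

**Theorem B.1** (Hoeffding, 1963). *Let $Y_1,\dots,Y_n$ be independent and centred, each with values in an interval of length $\omega$. Then $\mathbb Ee^{\theta Y_j}\le e^{\theta^2\omega^2/8}$ for all real $\theta$. For $t\ge0$, $\mathbb P[\max_{u\le n}\sum_{j\le u}Y_j\ge t]\le e^{-2t^2/(n\omega^2)}$.*

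**Theorem B.2** (see Dubhashi and Panconesi, 2009). *Let $S$ be a sum of independent $[0,1]$-valued variables. Then $\mathbb P[S\le\mathbb ES/2]\le e^{-\mathbb ES/8}$. If $\mathbb ES\le\mu$ and $\theta\in(0,1)$, then $\mathbb P[S\ge(1+\theta)\mu]\le e^{-\theta^2\mu/3}$.*

## C Proofs of Main Results

### C.1 Proof of Lemma 5.1

(i) Fix a group, and let $P$ be the ideal law of its schedule. By Theorem B.2, item $i$ gets too few samples with probability at most $e^{-n_i/4}\le1/(2L)$. So the complete schedules have total mass at least $1/2$.

There are at most $2^g$ complete schedules, where $g=\lceil\log_2\prod_i\binom{h_i}{n_i}\rceil$. Therefore
$$\sum_{\sigma\text{ complete}}\lfloor4\cdot2^gP(\sigma)\rfloor\ge2\cdot2^g-2^g=2^g .$$
We can thus map $\{0,1\}^g$ to complete schedules so that each $\sigma$ has probability at most $4P(\sigma)$. Also $g\le1+\sum_in_i\log_2(eh_i/n_i)$, which gives the bound on bits.

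(ii) Since $n_i/h_i\le1/8$, every group except the last has $\sum n_i/h_i>1/8$. Its smallest window is therefore at most $8\sum n_i$, and this bounds the duration of the next group. The first group lasts $\max_ih_i$ steps.

(iii) Every covert size in COS is at least $\gamma\lambda/2\ge4\ln(2L)$. In a covert phase of Stage 1, we have $n\le2\gamma m(r_\ell)$ and $h/n\le(2a/\gamma)(e+x(r_\ell))$. Each item thus costs at most
$$2\gamma\log_2(8ea/\gamma)\,b(r_\ell)\le\sqrt\gamma\,b(r_\ell)$$
bits, so Stage 1 uses at most $\varepsilon R$ bits. The other budgets are enforced explicitly, and they add up to $T$ and $R$.

In Stage 2, the sizes and windows are right-continuous step functions of $y$, and the largest size diverges as $y\downarrow\max_Vv$. So a smallest affordable $y$ exists whenever an affordable one does. ∎

### C.2 Proof of Lemma 5.2

The overt measurements and the covert groups occupy disjoint time intervals. It suffices to prove the bound for each of them, conditionally on its past. For an overt measurement, the event forces the average of the uncorrupted rewards to deviate by at least $z_i$, and Theorem B.1 applies.

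Now let $Q$ be a nonempty subset of one covert group. We may assume $z_i\le1$. Fix signs $\sigma_i\in\{\pm1\}$. We show that, under the ideal process,
$$\mathbb P\big[\text{complete, and }\sigma_i(\hat w(i)-w(i))\ge z_i+\beta_i\ \ \forall i\in Q\big]\le\prod_{i\in Q}e^{-2n_iz_i^2}.\tag{C.1}$$
Given the schedule, the play has the same law under the ideal and the actual process. Passing to the actual process therefore costs a factor $4$. The union over signs costs $2^{|Q|}$, and $4\cdot2^{|Q|}\le8^{|Q|}$. So (C.1) implies the lemma.

Let $\theta_i=4z_i$, $\bar c_t=\max_i|c_t(i)|\le1$ and $\Theta=\sum_{i\in Q}q_i\theta_i$. Define
$$Y_t(i)=\theta_i\sigma_i\big(W_t(i)-w(i)\big)-\theta_i^2/8 .$$
Then $Y_t(i)\le2$ and $\mathbb Ee^{Y_t(i)}\le1$. Set $D_t=\exp(Y_t(i)+\theta_i\bar c_t)$ if an item $i\in Q$ is sampled at step $t$, and $D_t=1$ otherwise.

Let $Q_t\subseteq Q$ hold the items whose window is still open and which still need samples. This set is determined by the past. Put
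$$G_t=1+\sum_{i\in Q_t}q_i(e^{Y_t(i)}-1).$$
Then $G_t\ge1/2$ and $\mathbb E[G_t\mid\text{past}]\le1$.

The label of step $t$ is independent of the past, of $W_t$ and of $c_t$. Using $e^u-1\le e^4u$ on $[0,4]$, we get
$$\mathbb E[D_t\mid\text{past},W_t,c_t]=G_t+\sum_{i\in Q_t}q_ie^{Y_t(i)}(e^{\theta_i\bar c_t}-1)\le G_t+e^6\bar c_t\Theta\le G_te^{2e^6\bar c_t\Theta}.$$
So the partial products of $D_te^{-2e^6\bar c_t\Theta}$ form a supermartingale. Since $\sum_t\bar c_t\le C$ and $4e^6\le a$,
$$\mathbb E\prod_tD_t\le e^{2e^6C\Theta}\le\exp\Big(\sum_{i\in Q}n_i\theta_i\beta_i\Big).$$
On the event in (C.1), $\prod_tD_t\ge\exp\big(\sum_{i\in Q}(2n_iz_i^2+n_i\theta_i\beta_i)\big)$. Markov's inequality gives (C.1). ∎

### C.3 Proof of Lemma 5.3

Since $\gamma\le\varepsilon^2$, every measurement in Stages 1 and 2 has $2nz^2\ge\gamma\lambda/4$. Every covert one has $\beta\le z$. Every overt one has $nz\ge\gamma C/2$, so $\beta>z$ requires more than $\gamma C/2$ corruption during that measurement. This happens at most $2/\gamma$ times.

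Any other faulty measurement has error at least $z+\beta$. Phase $\ell$ lasts at least $\gamma m(r_\ell)\ge4^\ell$ steps, so at most $\ln T$ phases are run. The measurements are therefore indexed by a fixed set of at most $L\ln(eT)$ pairs (item, batch).

Let $u=16/\gamma$, and apply Lemma 5.2 batch by batch. The probability that some $u$ of these pairs are all measured with error at least $z+\beta$ is at most
$$\big(8L\ln(eT)\,e^{-\gamma\lambda/4}\big)^u\le e^{-u\gamma\lambda/8}=\delta^2 .$$
As $s=u+2/\gamma$, the lemma follows. ∎

### C.4 Proof of Lemma 5.4

Work on $\mathcal E$, with $L>9s$. Call an item *sound* if none of its Stage 1 measurements is faulty. At most $s$ items are unsound.

**(i) Sound items that are dropped are accurate.** One of the $s+1$ largest results of a phase belongs to a sound item. Hence $\rho_\ell\le w(1)$ for all $\ell$. A sound item dropped in phase $\ell$ has $w(i)<w(1)-2r_\ell/\varepsilon+r_\ell$. So its error is at most $r_\ell<\varepsilon\Delta_i$.

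**(ii) Sound items are dropped in time.** Let $\bar\Delta=\Delta_{2s+1}$. We claim that
$$\rho_\ell\ge w(1)-\bar\Delta-2r_\ell$$
after every phase that is run. At least $s+1$ items of $[2s+1]$ are sound. If all of them lie in $A_\ell$, the claim follows from the definition of $\rho_\ell$. Otherwise one of them, say $i$, was dropped in a phase $\ell'<\ell$. Then $\rho_\ell\ge\rho_{\ell'}>w(i)\ge w(1)-\bar\Delta$.

Let $\ell^*$ be the first index with $r_{\ell^*}\le\varepsilon\bar\Delta$. Let $\bar\ell$ be the smaller of $\ell^*$ and the index of the first phase that is not run. A *pair* is $(i,\ell)$ with $\ell\le\bar\ell$ and $i\in A_\ell$. Every pair has $r_\ell>\varepsilon\bar\Delta/2$. If $i$ is sound and $\ell\ge2$, its survival in phase $\ell-1$ gives
$$\Delta_i\le\bar\Delta+3r_{\ell-1}+2r_{\ell-1}/\varepsilon\le7r_\ell/\varepsilon .$$
For $\ell=1$ the bound $\Delta_i\le7r_\ell/\varepsilon$ is trivial. By (A1), for $f\in\{m,k,\tau,b\}$ and sound $i\ne1$,
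$$\sqrt\gamma\sum_{\ell:\,(i,\ell)\text{ a pair}}f(r_\ell)\le2\sqrt\gamma\,f(\varepsilon\Delta_i/7)\le\frac{98\sqrt\gamma}{\varepsilon^2}f(\Delta_i)\le\frac\varepsilon4f(\Delta_i).\tag{C.2}$$
For item 1 and for unsound items, (C.2) holds with $\Delta_2$ in place of $\Delta_i$.

**(iii) Phases $1,\dots,\bar\ell$ fit in $\varepsilon T$ steps.** Give a pair the *bit charge* $\sqrt\gamma\,b(r_\ell)$ and the *time charge* $\sqrt\gamma\,\tau(r_\ell)$. The time charge bounds the length of the pair's overt measurement.

Let $j=J((1-\eta)T)$. A pair is a *tail pair* if its item $i$ is sound and $i>j$, and a *head pair* otherwise. By (C.2):

- the tail pairs have total bit charge at most $\frac\varepsilon4\sum_{i>j}b_i\le\varepsilon R/4$;
- the head pairs have total time charge at most
$$\frac\varepsilon4\Big(\sum_{i=2}^j\tau(\Delta_i)+(s+1)\tau(\Delta_2)\Big)\le\frac\varepsilon4\big(T+O_\varepsilon(T_0)\big)\le\frac{\varepsilon T}2.$$

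Suppose that some phase up to $\bar\ell$ is overt. Let $\ell_0$ be the first, and put $\zeta=\tau(r_{\ell_0})/b(r_{\ell_0})$. The pairs with $\ell\le\ell_0$ have total bit charge above $\varepsilon R$. The head pairs among them thus have bit charge at least $3\varepsilon R/4$. By (A2), their time charge is at least $3\zeta\varepsilon R/4$. It follows that $\zeta\varepsilon R/4\le\varepsilon T/6$.

By (A2) again, the tail pairs with $\ell\ge\ell_0$ have time charge at most $\zeta\varepsilon R/4$. The overt phases therefore take at most $\varepsilon T/2+\varepsilon T/6$ steps. By Lemma 5.1 and (C.2) with $f=m$ and $f=k$, the covert phases take $O_\varepsilon(T_0)\le\varepsilon T/3$ steps.

**(iv) Conclusion.** By (iii), either Stage 1 ends with at most $s$ active items, or phase $\ell^*$ is run. In the first case, (i) leaves at most $2s+1$ items that are not accurate.

In the second case, a sound item $i>2s+1$ that is never dropped has error at most $r_{\ell^*}\le\varepsilon\Delta_i$. Together with (i), this leaves at most $3s+1\le4s$ items that are not accurate. ∎

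### C.5 Proof of Lemma 5.5

Number the positions in the list $V$ by $p=2,3,\dots$. The item at position $p$ has the $(4s+p-1)$-th largest value of $v$. By Lemma 5.4, at least $p-1$ of the top $4s+p-1$ items are accurate, so one of them has true rank at least $p$. The value of $v$ at position $p$ is therefore at most $w(1)-(1-\varepsilon)\Delta_p$. Hence $w(1)>\max_Vv$, and for $y=w(1)$ the radius at position $p$ satisfies
$$d\ge(1-4\varepsilon)\Delta_p.\tag{C.3}$$

A covert measurement in Stage 2 has $n\le(1+4\varepsilon)m(d)+1$ and $h/n\le9+2ax(d)/\varepsilon$. So there is $X=X(\varepsilon)$ such that, for $\lambda$ large in terms of $\varepsilon$, it costs at most $(1+5\varepsilon)b(d)$ bits whenever $x(d)\ge X/2$.

Measure position $p$ overtly if $p\le J((1-\eta)T)$ or $x_p<X$. These positions form an initial segment, and their $k_p$ sum to at most $(1-\eta)T+XT_0$. By (C.3) and Lemma 5.1, the plan takes at most
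$$\frac{(1+2\varepsilon)(1-20\varepsilon)}{1-4\varepsilon}T+O_\varepsilon(T_0)\le(1-14\varepsilon)T+O_\varepsilon(T_0)\le(1-2\varepsilon)T$$
steps. By (C.3) and (A1), it uses at most
$$\frac{1+5\varepsilon}{(1-4\varepsilon)^2}B\big((1-\eta)T\big)\le(1-\varepsilon)(1+20\varepsilon)B\big((1-\eta)T\big)\le(1-\varepsilon)R$$
bits, where we used $\varepsilon\le1/40$. ∎

### C.6 Final Steps to Prove Theorem 4.1

Suppose that item 1 is measured in Stage 2. Take $z=(1-\varepsilon)d_1$ if the measurement is covert, and $z=\varepsilon d_1$ if it is overt. In both cases $z+\beta_1\le d_1$ and $2n_1z^2\ge(1+\varepsilon)\lambda$. By Lemma 5.2, its index exceeds $w(1)$ except with probability $8\delta^{1+\varepsilon}$.

On $\mathcal E$, Lemma 5.5 gives $y\le w(1)$. An accurate item $i\in V$ then has $d_i\le(1-3\varepsilon)(1+\varepsilon)\Delta_i$. If its Stage 2 measurement is not faulty,
$$\hat w(i)+d_i\le w(i)+(1+\varepsilon)^2(1-3\varepsilon)\Delta_i<w(1).$$
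At most $5s$ items, item 1 included, are not covered by this bound. Hence $1\in F$ except with probability $\delta^2+8\delta^{1+\varepsilon}$. When $L\le9s$, we always have $1\in F$.

In Stage 3, $T\ge KT_0$ gives $n\ge\max\{4k_2,32m_2\}$. Apply Lemma 5.2 to each finalist with $z=\Delta_2/4$. All errors are below $\Delta_2/2$ except with probability $72s\delta^2$. The total error probability is at most
$$(72s+1)\delta^2+8\delta^{1+\varepsilon}\le\delta.\qquad∎$$

### C.7 Proof of Theorem 4.2

In each phase $\sum n_i/h_i\le1/8$, so the phase is a single group and lasts $N$ steps. Also $n_i\ge n/(2|A|)\ge4\ln(2L)$. Lemma 5.1 gives the bound on bits.

Suppose that $\Delta_{i_{\rm out}}>4aC/N$. Consider the phase in which item 1 is removed from the active set $A$, and let $i$ be the largest label that survives this phase. Then $i\ge|A|/2$, $\Delta_i>4aC/N$ and $\hat w(i)\ge\hat w(1)$. So one of these two estimates has error at least $\Delta_i/2\ge\Delta_i/4+aC/N$.

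For a fixed phase and a fixed $i\ge|A|/2$, Lemma 5.2 bounds the probability of this by
$$16e^{-n\Delta_i^2/(16|A|)}\le16e^{-n/(32H_2)}.$$
Summing over phases and items completes the proof. ∎

### C.8 Proof of Theorem 4.3

Fix an $R$-bit algorithm as in the definition of $R^*$, and let $\varepsilon=\eta/20$. Choose $X\ge6/\varepsilon^2$ such that, for all $x\ge X$,
$$\varepsilon x^\varepsilon\ge\ln(e+x)\qquad\text{and}\qquad(1-\varepsilon)\ln x-1\ge(1-2\varepsilon)\ln(e+x).\tag{C.4}$$
Let $I=\{i\ge2:x_i\ge X\}$, and put $\theta_i=x_i^{\varepsilon-1}$ for $i\in I$.

**(i) Dividing the seed among the items.** A *run* consists of a seed, a sequence of observed rewards in $\{0,1\}$, and the pulls they produce. Given a run, consider the seeds that would have produced the same first $t-1$ pulls from the same observations. Let $p_t(i)$ be the fraction of them that pull $i$ at step $t$. The adversary can compute $p_t$. The true seed is never excluded, so $\prod_tp_t(i_t)\ge2^{-R}$.

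For $i\in I$, call step $t$ an *alarm* for $i$ if $p_t(i)\ge\theta_i$. Let

- $N_i$ count the pulls of $i$;
- $\Phi_i$ count the alarms for $i$ at which $i$ is not pulled;
- $U_i$ count the pulls of $i$ made without an alarm for $i$.

On every run,
$$\sum_{i\in I}\Big(\theta_i\Phi_i+U_i\ln\frac1{e\theta_i}\Big)\le\sum_t\ln\frac1{p_t(i_t)}\le R\ln2.\tag{C.5}$$
To see this, fix a step and let $p=p_t(i_t)$. Its false alarms contribute at most $\sum_{i\ne i_t}p_t(i)=1-p\le\ln(1/p)$. If the step also counts towards $U_{i_t}$, then $p<\theta_{i_t}$. Its total contribution is then at most $1+\ln\frac1{ep}=\ln(1/p)$.

**(ii) Instances and attacks.** Let $\mathbb P_0$ be the law of the run with no corruption and independent Bernoulli rewards, with mean $1/2-\Delta_i$ for item $i\ge2$ and mean $1/2-\Delta_L$ for item 1. For $i\in I$, obtain the instance $\nu_i$ by raising the mean of item $i$ to $1/2$. Its best item is $i$. Its gaps are those of the profile with $\Delta_i$ replaced by $\Delta_L$, so the algorithm's guarantee applies to it.

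On $\nu_i$, the adversary acts at the first $\lfloor(1-\varepsilon)k_i\rfloor$ alarms for $i$. At each of them, if $W_t(i)=1$, it changes this reward to $0$ with probability $2\Delta_i$. The corrupted reward is then $\mathrm{Bern}(1/2-\Delta_i)$. Let $\mathbb P_i$ be the resulting law of the run.

The costs of these steps are independent $\mathrm{Bern}(\Delta_i)$ variables, and $C=x_i\lambda/(2\Delta_i)\ge X\lambda$. By Theorem B.2 with $\mu=(1-\varepsilon)C$, the total cost exceeds $C$ with probability at most $e^{-\varepsilon^2C/6}\le\delta$. Stopping before this happens gives a legal adversary. Therefore
$$\mathbb P_i[i_{\rm out}\ne i]\le2\delta .$$

**(iii) Change of measure.** Define
$$E_i=\{i_{\rm out}\ne i,\ \ N_i\le(1-2\varepsilon)k_i,\ \ \Phi_i\le\varepsilon k_i,\ \ U_i\le(1-\varepsilon)m_i\}.$$
On $E_i$ there are at most $(1-\varepsilon)k_i$ alarms for $i$, so the adversary acts at all of them. The probabilities of a run in $E_i$ under $\mathbb P_0$ and $\mathbb P_i$ thus differ only through the $U_i$ pulls made without an alarm. Their ratio is $\exp(\xi_1+\dots+\xi_{U_i})$. Here $\xi_u=\ln(1-2\Delta_i)$ if the $u$-th such pull returns $1$, and $\xi_u=\ln(1+2\Delta_i)$ otherwise.

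Under $\mathbb P_0$, the $\xi_u$ are the first terms of an i.i.d. sequence. For $K$ large, they lie in an interval of length $5\Delta_i$. Their mean is a relative entropy, and it satisfies
$$0\le\mathbb E_0\xi_u\le2\Delta_i^2(1+2\Delta_i^2)\le2\Delta_i^2(1+\varepsilon/2).$$
So the partial sums with at most $(1-\varepsilon)m_i$ terms have mean at most $(1-\varepsilon/2)\lambda$. By Theorem B.1, they all stay below $(1-\varepsilon/4)\lambda$ except with probability $e^{-\varepsilon^2\lambda/100}$. Hence
$$\mathbb P_0[E_i]\le e^{(1-\varepsilon/4)\lambda}\cdot2\delta+e^{-\varepsilon^2\lambda/100}\le3e^{-\varepsilon^2\lambda/100}<1/L .$$
Some run therefore lies in none of the events $E_i$. Fix such a run.

**(iv) The knapsack.** Let $S$ hold the items $i\ge2$ for which $i\notin I$, or $i=i_{\rm out}$, or $N_i>(1-2\varepsilon)k_i$. Then
$$\sum_{i\in S}k_i\le X\sum_im_i+k_2+\frac T{1-2\varepsilon}\le(1+\eta)T-k_2 .$$
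Every other item $i\ge2$ has $\Phi_i>\varepsilon k_i$ or $U_i>(1-\varepsilon)m_i$. By (C.4), in both cases it contributes at least $(1-3\varepsilon)m_i\ln(e+x_i)$ to (C.5). All terms of (C.5) are nonnegative, so
$$R\ge(1-3\varepsilon)\sum_{i\ge2,\ i\notin S}b_i .$$

Let $j=J((1+\eta)T)$. If $j=L$, there is nothing to prove. Otherwise
$$\sum_{i=2}^jk_i>(1+\eta)T-k_2\ge\sum_{i\in S}k_i.$$
By (A2), items $2,\dots,j$ have the largest ratios $b_i/k_i$. Thus $\sum_{i\in S}b_i\le\sum_{i=2}^jb_i$, and $R\ge(1-3\varepsilon)B((1+\eta)T)$. ∎

### C.9 Proof of Theorem 4.4

Let $K$ be the constant of Theorem 4.3 for $\eta=1/2$. The hypothesis weakens as $\kappa$ grows, so assume $\kappa\ge2K$. Set
$$\Delta=\frac1{K\sqrt L},\qquad\Delta_i=\Delta\sqrt i,\qquad C=\frac{\Delta N}\kappa,\qquad\lambda=\frac{n\Delta^2}{2\kappa}.$$
Choose $n_0$ so that $\lambda\ge\kappa\ln L$.

Every instance with at least these gaps has $H_2\le\Delta^{-2}$, and $\kappa C/N<\Delta_2$. On such an instance the algorithm errs with probability at most $L^\kappa e^{-2\lambda}\le e^{-\lambda}$. Moreover,
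$$m_i=\frac n{4\kappa i},\qquad k_i=\frac N{\kappa\sqrt i},\qquad x_i=\frac{4N\sqrt i}n,\qquad T_0\le\frac N\kappa+\frac{n\ln L}{4\kappa}\le\frac TK .$$
So Theorem 4.3 gives $R\ge\frac12B(3T/2)$.

For $j\ge2$ we have $\sum_{i=2}^jk_i\ge N\sqrt j/(2\kappa)$, and $T\le2MN$. Hence $J(3T/2)\le36\kappa^2M^2\le\sqrt L$ for large $L$. For $i>\sqrt L$ we have $x_i\ge(NL/n)^{1/4}$. Therefore
$$R\ge\frac n{32\kappa}\log_2\frac{NL}n\sum_{\sqrt L<i\le L}\frac1i\ \ge\ c\,Mn\log_2\frac{NL}n.\qquad∎$$
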